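# Decentralized Multi-Level Compositional Optimization Algorithms with Sub-Cubic Time Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex stochastic multi-level compositional optimization on a network of $N$ devices, each with its own level functions. The best known algorithm needs $O((1-\lambda)^{-2}\epsilon^{-3})$ iterations to find an $\epsilon$-stationary point, where $1-\lambda$ is the spectral gap, and this bound does not improve with $N$. Under the same assumptions we obtain the time complexity
$$\tilde O\left(\frac{\epsilon^{-3}+(1-\lambda)^{-1/2}\epsilon^{-2}}{\min\{N,\ \epsilon^{-2/(d+6)}\}}\right),$$
where $d$ is the dimension of the model. The speedup is linear up to $N=\epsilon^{-2/(d+6)}$, and the exponent falls below three in every fixed dimension. We also prove that every algorithm needs time $\Omega(\epsilon^{-3}(N\epsilon^{-3})^{-18/(d-2)})$, even with free communication. With polynomially many devices, the optimal exponent is therefore $3-\Theta(1/d)$. Once $d\gtrsim\log(N/\epsilon)$, the optimal time on well-connected networks is $\Theta(\epsilon^{-3})$.

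## 1 Introduction

Multi-step meta-learning and the sampled training of graph neural networks lead to losses with several nested expectations. When the data are held by $N$ devices that communicate only with their neighbors, the problem reads
$$\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{n=1}^NF_n(x),\qquad F_n=f_n^{(K)}\circ\cdots\circ f_n^{(1)}.\tag{1}$$
The level function $f_n^{(k)}=\mathbb E_\xi[f_n^{(k)}(\cdot;\xi)]$ maps $\mathbb R^{d_{k-1}}$ to $\mathbb R^{d_k}$, with $d_0=d$ and $d_K=1$. Only device $n$ can sample it. An output $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$.

We measure cost in synchronous *steps*. In one step, every device may make one oracle call and exchange $O(d)$ numbers with each neighbor. An oracle call returns the value or the Jacobian of one level at one point for one sample. The number of steps thus bounds both the per-device sample complexity and the communication complexity.

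Gao (2024a) solved (1) in $O((1-\lambda)^{-2}\epsilon^{-3})$ iterations of $O(K)$ steps each. To our knowledge, this is still the best published guarantee. It has three limitations:

- The spectral gap multiplies the leading term.
- The constant is exponential in $K$, even when all levels are nonexpansive.
- Additional devices do not help.

The last limitation is the hardest to remove. The bias of a local gradient estimator can be as large as the error of that device's inner-level estimates, and averaging over devices does not reduce bias.

We address these limitations without further smoothness or similarity assumptions.

1. Our first algorithm takes $O(\epsilon^{-3}+D\epsilon^{-2})$ steps in any dimension, where $D=O((1-\lambda)^{-1/2}\log(3N))$ is the network diameter. Its constants are polynomial in $K$ for nonexpansive levels.
2. Our second algorithm, the main result, divides both terms by $\min\{N,\epsilon^{-2/(d+6)}\}$, up to logarithmic factors. It compares function values over a neighborhood, because the bias of a value is quadratic in the inner-level error.
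3. We prove a lower bound for all randomized algorithms. It shows that the $1/d$ in this exponent is unavoidable, and that the $\epsilon^{-3}$ term of the first algorithm is optimal for every $N$ already in logarithmic dimension.

## 2 Related Work

### 2.1 Stochastic Two-Level Compositional Optimization

For $K=2$, problem (1) is the finite-sum coupled compositional problem. Jiang et al. (2022a, 2026a) solve it with $O(N\epsilon^{-3})$ samples in total, and remove the factor $N$ when the outer gradients are linear. He and Kasiviswanathan (2023) reduce the bias by extrapolation, using higher derivatives. Multilevel Monte Carlo gives $\tilde O(\epsilon^{-4})$ samples in total (Hu et al., 2021; Şen et al., 2026), but single estimates can require $\epsilon^{-2}$ samples from one device. The second-order bias of plug-in function values, which we exploit, appears in the analysis of sample average approximation by Hu et al. (2020).

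### 2.2 Stochastic Multi-Level Compositional Optimization

The first rates had exponents growing with $K$ (Yang et al., 2019). Level-independent $O(\epsilon^{-4})$ rates are studied by Balasubramanian et al. (2022) and Jiang et al. (2026b). Zhang and Xiao (2021) and Jiang et al. (2022b) reach $O(\epsilon^{-3})$ on one machine by nesting recursive variance reduction (Nguyen et al., 2017; Fang et al., 2018). Our estimator is of this type. We take normalized steps from Zhang and Xiao, the treatment of the whole Jacobian product from Gao (2024a), and the binary-tree schedule from private optimization (Asi et al., 2021; Arora et al., 2023).

### 2.3 Decentralized Compositional Optimization

Linear speedup has been established for several decentralized and federated multi-level formulations (Yang et al., 2023; Gao, 2024b; Zhang et al., 2026). To our knowledge, these results rely on combining inner-level estimates across devices. This is not possible in (1), where different devices estimate unrelated quantities. Theorem 3 shows that no dimension-free time speedup holds for (1). For single-level problems, Lu and De Sa (2021) identify $D\epsilon^{-2}$ as the optimal dimension-free communication cost.

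### 2.4 Lower Bounds and Low-Dimensional Problems

Arjevani et al. (2023) prove that $\Omega(\epsilon^{-3})$ oracle calls are needed in a dimension polynomial in $1/\epsilon$. That bound concerns the total number of calls, so it leaves room for parallel speedup. Vavasis (1993) combined grid search with descent and proved lower bounds by hiding a valley. Bubeck and Mikulincer (2020) and Zhou et al. (2025) study low-dimensional and parallel complexity with exact oracles. We use both of Vavasis's ideas, together with the truncated-oracle argument familiar from Carmon et al. (2020).

## 3 Decentralized Stochastic Multi-Level Compositional Optimization

**Assumption 1.** The mixing matrix $W$ is symmetric and doubly stochastic, and $w_{nn'}>0$ for $n\ne n'$ only if $n,n'$ are neighbors. Its second largest absolute eigenvalue is $\lambda<1$.

The diameter then satisfies $D\le\lceil(1-\lambda)^{-1/2}\ln(3N)\rceil$ (Lemma 1). The devices build a breadth-first tree rooted at device 1. By pipelining partial sums up the tree and results down, they average a list of $j$ numbers exactly in $O(D+j/d)$ steps. All devices therefore hold the same iterate.

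### 3.1 Decentralized Multi-Level Descent with Tree Tracking

Write $\nabla f$ for the transposed Jacobian. For $u=(u^{(0)},\dots,u^{(K-1)})$ and independent samples $\xi=(\xi^{(1)},\dots,\xi^{(K)})$, let
$$g_n(u;\xi)=\nabla f_n^{(1)}(u^{(0)};\xi^{(1)})\cdots\nabla f_n^{(K)}(u^{(K-1)};\xi^{(K)}).$$
A *state* of device $n$ at a point $x$ is a pair $S=(u,m)$ with $u^{(0)}=x$. We create states by two operations. Each "avg" is over $b$ fresh samples, and $k$ runs through $1,\dots,K-1$ in order.

- $\mathrm{Init}(x,b)$ sets $u^{(0)}=x$, $u^{(k)}=\operatorname{avg}f_n^{(k)}(u^{(k-1)};\xi)$ and $m=\operatorname{avg}g_n(u;\xi)$.
- $\mathrm{Move}(S,\tilde x,b)$ returns $(\tilde u,\tilde m)$ with $\tilde u^{(0)}=\tilde x$ and
$$\tilde u^{(k)}=u^{(k)}+\operatorname{avg}\big[f_n^{(k)}(\tilde u^{(k-1)};\xi)-f_n^{(k)}(u^{(k-1)};\xi)\big],\qquad \tilde m=m+\operatorname{avg}\big[g_n(\tilde u;\xi)-g_n(u;\xi)\big].$$

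Each operation makes at most $4Kb$ oracle calls.

A *tracker with accuracy $a$ and step bound $\rho$* follows points satisfying $\|x_{t+1}-x_t\|\le\rho$. It uses the constants $L,V$ defined in (3) below. Let $H$ be the largest nonnegative integer with $2^HKL\rho\le V$, or $0$ if there is none, and put
$$b_i=\big\lceil 9(V/a)^2\,2^{-3(H-i)/2}\big\rceil,\qquad 0\le i\le H.$$
At time $t$, let $i\le H$ be maximal such that $2^i$ divides $t$. The tracker sets $S_t=\mathrm{Init}(x_t,b_H)$ if $i=H$, and $S_t=\mathrm{Move}(S_{t-2^i},x_t,b_i)$ otherwise. Thus $S_t$ arises from one Init followed by at most $H$ Moves. We call the points involved the *chain* of $t$.

**Algorithm 1 (tracking).** Input: $x_0$, an even integer $T$, and $\epsilon_0,\eta>0$.

1. Every device starts a tracker with accuracy $\epsilon_0$ and step bound $\eta$.
2. For $t=0,\dots,T-1$:
   - Update the trackers at $x_t$ and compute $v_t=\frac1N\sum_nm_{n,t}$.
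   - Set $x_{t+1}=x_t-\eta v_t/\|v_t\|$, or $x_{t+1}=x_t$ if $v_t=0$.
3. Output $x_t$ for an index $t$ drawn uniformly from the $T/2$ indices with the smallest $\|v_t\|$.

### 3.2 Decentralized Multi-Level Descent with Value Search

**Challenges.** A tracker with accuracy $a$ costs about $a^{-2}$ calls per unit of path length, and the path has length about $1/\epsilon$. To gain a factor $q$ we must allow $a\approx\sqrt q\,\epsilon$. The gradient bias may then be far larger than $\epsilon$, so the estimated gradient need not give descent.

We instead estimate value differences over a ball of radius $r\approx q\epsilon$. From a state $S$ at $x$, device $n$ estimates $F_n(x+z)-F_n(x)$ by
$$Y_n(z)=\frac1J\sum_{i=1}^J\big\langle m\big(\mathrm{Move}(S,x+iz/J,b)\big),z\big\rangle,\tag{2}$$
where $m(\cdot)$ is the gradient component of a state. The candidates form the grid $\mathcal G=\{z\in\gamma\mathbb Z^d:\|z\|\le2r\}$.

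**Algorithm 2 (search).** Input: $x_0$, an even integer $q$, and the parameters in (4).

1. Every device starts $B$ independent trackers with accuracy $a$ and step bound $2r$.
2. For $t=0,\dots,P-1$:
   - Update all trackers at $x_t$. From each tracker compute $Y_n(z)$ for all $z\in\mathcal G$.
   - For each of the $B$ trackers, average $Y_n(z)$ over the devices. Let $\hat Y(z)$ be the median of these $B$ averages.
   - If $\min_z\hat Y(z)>-3\zeta$, leave the loop. Otherwise set $x_{t+1}=x_t+\arg\min_z\hat Y(z)$.
3. Run Algorithm 1 from the current point with $T=q$, and return its output.

**Novelty.** The biased gradient field of a tracker is, up to small errors, the gradient of a composition with shifted levels. Its integral along a segment has bias $O(a^2)$, whatever the length of the segment. Its noise is $O(ra/\sqrt N)$ after averaging. For $q\le N$, both are of the order of the decrease $r\epsilon$ that we need to detect. Accurate trackers are needed only once, for the last $q$ iterations.

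## 4 Convergence Analysis

We use Euclidean and spectral norms, and write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The sampled level functions are continuously differentiable, their values and Jacobians are unbiased, and $F(x_0)-\inf F\le\Delta$. The following hold for all $n,k,y,y'$.

**Assumption 2.** $\mathbb E\|\nabla f_n^{(k)}(y;\xi)-\nabla f_n^{(k)}(y';\xi)\|^2\le L_k^2\|y-y'\|^2$.

**Assumption 3.** $\mathbb E\|\nabla f_n^{(k)}(y;\xi)\|^2\le C_k^2$.

**Assumption 4.** $\mathbb E\|f_n^{(k)}(y;\xi)-f_n^{(k)}(y)\|^2\le\delta_k^2$.

These are the assumptions of Gao (2024a). That paper prints Assumption 2 with a first moment, but the proof of its $\epsilon^{-3}$ rate uses the second moment as stated here. With $\Pi_0=1$, define
$$\Pi_k=\prod_{j\le k}C_j,\qquad G=\Pi_K,\qquad L=\sum_{k=1}^K\frac{GL_k\Pi_{k-1}}{C_k},\qquad V=G+L\sum_{k<K}\frac{\delta_k}{\Pi_k}.\tag{3}$$
For the upper bounds, let $\epsilon\le\min\{G,1/2\}$, $\epsilon_0=\epsilon/12$ and $\eta=\epsilon_0/L$.

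**Theorem 1.** Under Assumptions 1–4, Algorithm 1 with $T=2\lceil L\Delta/\epsilon_0^2\rceil$ returns an $\epsilon$-stationary point. Each device makes
$$O\big(K^2(LV\Delta\,\epsilon^{-3}+V^2\epsilon^{-2})\big)$$
oracle calls, and there are $O(D(1+L\Delta\epsilon^{-2}))$ communication steps. The implied constants are absolute.

**Remark 1.** The sample complexity does not depend on the network. If all $C_k,L_k,\delta_k$ equal one, then $L=K$ and $V\le K^2$, so the bound is polynomial in $K$. The step size of Gao (2024a) is restricted by products $\prod_j(2C_j^2)$, which remain exponential in this case.

For Algorithm 2 we set
$$\begin{gathered}
r=q\eta,\qquad \zeta=\frac{r\epsilon_0}{10},\qquad \gamma=\sqrt{\frac{8\zeta}{Ld}},\qquad a=\frac{\epsilon_0\sqrt{\min\{q,N\}}}{320},\\
J=320q,\qquad b=(640Kq)^2,\qquad P=\Big\lceil\frac{\Delta}{2\zeta}\Big\rceil+1 .
\end{gathered}\tag{4}$$
With $H$ the height of its trackers, $B$ is the smallest odd integer such that
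$$B\ge8\big[(H+1)\,d\ln(2^H\sqrt{200q})+\ln(2PG^2/\epsilon^2)\big].$$

**Theorem 2.** Under Assumptions 1–4, for every even $q\in[2,1/\epsilon]$, Algorithm 2 returns an $\epsilon$-stationary point in
$$O\left(d\log^2\frac1\epsilon\cdot\Big(\frac{\epsilon^{-3}}{\min\{q,N\}}+(200q)^{d/2+2}\epsilon^{-2}\Big)+\frac{D\epsilon^{-2}}q\right)$$
steps. The implied constant is polynomial in $K,L,V,\Delta$. It does not depend on $N$, the network, or any dimension $d_k$.

**Corollary 1.** Let $s=\min\{N,\epsilon^{-2/(d+6)}\}$. For all $d$ and $N$, an $\epsilon$-stationary point can be found in
$$O\left(\frac{\epsilon^{-3}\log^3(1/\epsilon)+D\epsilon^{-2}}{s}\right)\ \text{steps}.$$

*Proof.* If $s<400$, use Theorem 1. Otherwise $d=O(\log(1/\epsilon))$. Let $q$ be the largest even integer not exceeding $s/200$. Then $s/400\le q\le N$ and $(200q)^{d/2+2}\le s^{d/2+2}\le 1/(s\epsilon)$. Apply Theorem 2. ∎

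**Remark 2.** Up to logarithms, each device makes $\epsilon^{-3}/N$ oracle calls whenever $N\le\epsilon^{-2/(d+6)}$. All devices use identical batch sizes, so this is a speedup in time.

The next theorem shows that the dimension must limit the speedup. It allows any randomized algorithm, unlimited communication, and arbitrary reuse of samples.

**Theorem 3.** There are absolute constants $c_0,C_0>0$ with the following property. Let $K\ge2$, $N\ge1$, $d\ge3$ and $\epsilon\in(0,1)$. Consider an algorithm that starts from $x_0=0$ and runs for $T$ steps, where
$$1\le T\le c_0\,\epsilon^{-3}(N\epsilon^{-3})^{-18/(d-2)}.$$
Then there is an instance satisfying Assumptions 2–4, with $C_k,L_k,\delta_k,\Delta\le C_0$, on which the output has $\|\nabla F(\hat x)\|\ge2\epsilon$ with probability at least $0.95$.

**Corollary 2.** Fix $K\ge2$, let the problem constants equal $C_0$, and suppose $D\le1/\epsilon$.

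1. If $d\ge2+\ln(N\epsilon^{-3})$, the optimal number of steps is $\Theta(\epsilon^{-3})$, for every $N$.
2. If $N=\lceil\epsilon^{-\beta}\rceil$ for a fixed $\beta>0$, and $d\ge\max\{3,2/\beta\}$ is fixed, the optimal exponent of $1/\epsilon$ lies between $3-\frac{18(3+\beta)}{d-2}$ and $3-\frac2{d+6}$.

This follows by combining Theorem 3 with Theorem 1 and Corollary 1.

**Discussions.** The main difficulty in Theorem 2 is that the iterates depend on the errors stored in the trackers, so these errors are not centered at the points actually visited. A tracker, however, sees only a chain of logarithmically many lattice points. We can therefore take a union bound over all chains, in the manner of description-length arguments in adaptive data analysis (Dwork et al., 2015).

The instance in Theorem 3 is a valley with about $1/\epsilon$ gates. The exit from each gate is a hidden narrow cone. A device can see the slope leading into the cone only after estimating one of its own inner values accurately, which takes about $\epsilon^{-2}$ of its own samples. The alternative is to search for the cone, at a cost exponential in $d$.

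## 5 Conclusion

We showed that additional devices reduce the time needed to solve (1) below $\epsilon^{-3}$, and we determined the order $1/d$ of the best possible gain in the exponent. The gain is an asymptotic, low-dimensional effect, and Theorem 3 shows that this is intrinsic. The constants multiplying $1/d$ in our two bounds do not match. Unlike the methods of Gao (2024a), our algorithms use growing mini-batches and tree averaging, and we have not evaluated them experimentally.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. *ICML*.
- H. Asi, V. Feldman, T. Koren, K. Talwar (2021). Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*.
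- K. Balasubramanian, S. Ghadimi, A. Nguyen (2022). Stochastic multilevel composition optimization algorithms with level-independent convergence rates. *SIAM J. Optim.*
- S. Bubeck, D. Mikulincer (2020). How to trap a gradient flow. *COLT*.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- F. Chung, V. Faber, T. Manteuffel (1994). An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM J. Discrete Math.*
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- C. Fang, C. J. Li, Z. Lin, T. Zhang (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- H. Gao (2024a). Decentralized multi-level compositional optimization algorithms with level-independent convergence rate. *AISTATS*; arXiv:2306.03322.
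- H. Gao (2024b). A doubly recursive stochastic compositional gradient descent method for federated multi-level compositional optimization. *ICML*.
- L. He, S. Kasiviswanathan (2023). Debiasing conditional stochastic optimization. arXiv:2304.10613.
- Y. Hu, X. Chen, N. He (2020). Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM J. Optim.*
- Y. Hu, X. Chen, N. He (2021). On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*.
- W. Jiang, G. Li, Y. Wang, L. Zhang, T. Yang (2022a). Multi-block-single-probe variance reduced estimator for coupled compositional optimization. *NeurIPS*.
- W. Jiang, B. Wang, Y. Wang, L. Zhang, T. Yang (2022b). Optimal algorithms for stochastic multi-level compositional optimization. *ICML*.
- W. Jiang, S. Yang, Y. Wang, L. Zhang, Z. Li (2026a). Solving finite-sum coupled compositional optimization via multi-block-single-probe estimator. arXiv:2609.15723.
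- W. Jiang, R. Yan, S. Yang, Y. Wan, L. Zhang, Z. Li (2026b). Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572.
- Y. Lu, C. De Sa (2021). Optimal complexity in decentralized training. *ICML*.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč (2017). SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- B. Şen, Y. Hu, D. Kuhn (2026). Multistage conditional compositional optimization. arXiv:2604.14075.
- S. Vavasis (1993). Black-box complexity of local minimization. *SIAM J. Optim.*
- S. Yang, M. Wang, E. X. Fang (2019). Multilevel stochastic gradient methods for nested composition optimization. *SIAM J. Optim.*
- S. Yang, X. Zhang, M. Wang (2023). Federated multi-level optimization over decentralized networks. arXiv:2310.06217.
- J. Zhang, L. Xiao (2021). Multilevel composite stochastic optimization via nested variance reduction. *SIAM J. Optim.*
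- X. Zhang, R. Souvenir, H. Gao (2026). LS²MC-GDA: a smoothed algorithm for federated stochastic compositional minimax optimization. *ICML*.
- H. Zhou, A. Han, A. Takeda, M. Sugiyama (2025). The adaptive complexity of finding a stationary point. arXiv:2505.09045.

## A Appendix

### A.1 Terminologies

We drop the index $n$ when only one device is involved. For offsets $e=(e^{(1)},\dots,e^{(K-1)})$, define the shifted composition by
$$u^{(0)}(x,e)=x,\qquad u^{(k)}(x,e)=f^{(k)}(u^{(k-1)}(x,e))+e^{(k)},\qquad\Phi(x,e)=f^{(K)}(u^{(K-1)}(x,e)).$$
Then $\Phi(x,0)=F_n(x)$. Put $|e|=\sum_k\|e^{(k)}\|/\Pi_k$. For $0\le j<K$, let
$$\pi_j(x,e)=\nabla f^{(j+1)}(u^{(j)}(x,e))\cdots\nabla f^{(K)}(u^{(K-1)}(x,e)).$$
Thus $\pi_0=\nabla_x\Phi$, and $\pi_j=\nabla_{e^{(j)}}\Phi$ for $j\ge1$.

A state $(u,m)$ at $x$ has the errors
$$e^{(k)}=u^{(k)}-f^{(k)}(u^{(k-1)}),\qquad\omega=m-\nabla_x\Phi(x,e),\qquad\mathcal E=L|e|+\|\omega\|.$$
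By construction $u=u(x,e)$. Independence of the levels gives $\mathbb E_\xi g(u;\xi)=\nabla_x\Phi(x,e)$.

### A.2 Proof of Theorem 1

**Lemma 1** (cf. Chung et al., 1994). $D\le R:=\lceil(1-\lambda)^{-1/2}\ln(3N)\rceil$.

*Proof.* The case $\lambda=0$ is immediate. Otherwise let $T_R$ be the Chebyshev polynomial of degree $R$. The matrix $T_R(W/\lambda)/T_R(1/\lambda)$ differs from $\frac1N\mathbf 1\mathbf 1^\top$ in norm by at most $1/T_R(1/\lambda)\le2e^{-R\sqrt{1-\lambda}}<1/N$. All its entries are therefore positive. It is a polynomial of degree $R$ in $W$, so any two devices are within $R$ hops. ∎

**Lemma 2.** For $0\le j<K$,
$$\|\pi_j(x,e)-\pi_j(x',e')\|\le\frac L{\Pi_j}\big(\|x-x'\|+|e-e'|\big).\tag{5}$$
In particular, $F_n$ is $L$-smooth, and every state satisfies $\|m-\nabla F_n(x)\|\le\mathcal E$. Moreover,
$$\Big|\Phi(x,e)-F_n(x)-\sum_{j\ge1}\langle\pi_j(x,0),e^{(j)}\rangle\Big|\le\frac L2|e|^2.\tag{6}$$

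*Proof.* By Jensen's inequality, $\nabla f^{(k)}$ is bounded by $C_k$ and is $L_k$-Lipschitz. Induction gives
$$\|u^{(k)}(x,e)-u^{(k)}(x',e')\|\le\Pi_k(\|x-x'\|+|e-e'|).$$
Change the factors of $\pi_j$ one at a time. The factor of level $k$ contributes at most $GL_k\Pi_{k-1}/(\Pi_jC_k)$ times $\|x-x'\|+|e-e'|$. Summing proves (5). Integrating (5) along the segment from $(x,0)$ to $(x,e)$ proves (6). ∎

**Lemma 3.** Conditionally on the inputs of the operation, the following hold.

1. After Init, $e$ and $\omega$ have mean zero, $\|e^{(k)}\|_{L^2}\le\delta_k/\sqrt b$ and $\|\omega\|_{L^2}\le G/\sqrt b$.
2. After a Move over a distance at most $\rho$, the increments $\tilde e-e$ and $\tilde\omega-\omega$ have mean zero, and
$$\|\tilde e^{(k)}-e^{(k)}\|_{L^2}\le\Pi_k\rho/\sqrt b,\qquad\|\tilde\omega-\omega\|_{L^2}\le L\rho/\sqrt b.$$

*Proof.* Given the samples used before it, each error or increment is a centered average of $b$ independent terms. It remains to bound the second moment of one term. For Init, use Assumption 4 and $\mathbb E\|g\|^2\le G^2$.

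For Move, integrating Assumption 3 along a segment gives
$$\|f^{(k)}(y;\xi)-f^{(k)}(y';\xi)\|_{L^2}\le C_k\|y-y'\|.$$
Hence $\|\tilde u^{(k)}-u^{(k)}\|_{L^2}\le\Pi_k\rho$ by induction, and the same bound holds for each term at level $k$. Changing one factor of $g$ at a time and using independence of the levels,
$$\|g(\tilde u;\xi)-g(u;\xi)\|_{L^2}\le\sum_k\frac{GL_k}{C_k}\|\tilde u^{(k-1)}-u^{(k-1)}\|_{L^2}\le L\rho.\qquad∎$$

**Lemma 4.** Consider a tracker with accuracy $a$ and step bound $\rho$. Suppose each point of a chain is chosen before the samples used at that point are drawn, and the Move with batch $b_i$ has length at most $2^i\rho$. Then the final state satisfies $\mathbb Ee=0$, $\mathbb E\omega=0$ and $\|\mathcal E\|_{L^2}\le a$. The first $T$ updates of the tracker cost
$$O\big(K(T+V^2/a^2+KLV\,T\rho/a^2)\big)\tag{7}$$
oracle calls.

*Proof.* The Moves of a chain have distinct indices $i<H$. By Lemma 3, their increments are martingale differences. Apply orthogonality to each $e^{(k)}$ and to $\omega$, and then Minkowski's inequality:
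$$\|\mathcal E\|_{L^2}\le\frac V{\sqrt{b_H}}+KL\Big(\sum_{i<H}\frac{4^i\rho^2}{b_i}\Big)^{1/2}\le\frac a3+\frac a3\Big(\sum_{i<H}2^{-(H-i)/2}\Big)^{1/2}\le a.$$
Apart from $t=0$, the batch $b_i$ is used at most $T/2^i$ times. The batch sizes therefore sum to $O(T+(V/a)^2(1+T2^{-H}))$. Finally, $2^{-H}\le2KL\rho/V$. ∎

**Lemma 5.** Suppose $F(x)\ge F(x_0)-T\eta\epsilon_0/2$ whenever $\|x-x_0\|\le T\eta$. Then Algorithm 1 gives $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2/4$.

*Proof.* Let $\varepsilon_t=\|v_t-\nabla F(x_t)\|$ and $\bar\varepsilon^2=\frac1T\sum_t\varepsilon_t^2$. Lemmas 2 and 4 give $\|\bar\varepsilon\|_{L^2}\le\epsilon_0$. By smoothness,
$$F(x_{t+1})\le F(x_t)-\eta\|v_t\|+\eta\varepsilon_t+\eta\epsilon_0/2.$$
Summing over $t$ yields $\frac1T\sum_t\|v_t\|\le\epsilon_0+\bar\varepsilon$. Each of the $T/2$ selected indices thus has $\|v_t\|\le2(\epsilon_0+\bar\varepsilon)$. The root mean square of $\varepsilon_t$ over these indices is at most $\sqrt2\,\bar\varepsilon$. Hence $\|\nabla F(\hat x)\|_{L^2}\le(4+\sqrt2)\epsilon_0\le\epsilon/2$. ∎

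*Proof of Theorem 1.* The choice of $T$ gives $T\eta\epsilon_0/2\ge\Delta$, so Lemma 5 applies. Substitute $a=\epsilon_0$ and $T\rho=T\eta\le2\Delta/\epsilon_0+2\eta$ in (7), and use $\epsilon\le V$. Each iteration averages one vector of length $d$, which takes $O(D)$ steps. ∎

### A.3 Proof of Theorem 2

From (4) we have $Lr^2=10q\zeta$ and $\gamma\sqrt d=\sqrt{0.8q}\,\eta\le r$.

**Lemma 6.** For $R\ge1$, at most $(R\sqrt{200q})^d$ points of $\gamma\mathbb Z^d$ have norm at most $2rR$. If $F(x+z)\ge F(x)-4\zeta$ for all $z\in\mathcal G$, then $F(x+y)\ge F(x)-5\zeta$ for all $\|y\|\le r$.

*Proof.* The cubes of side $\gamma$ centered at these points lie in the ball of radius $3rR$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, and $2r/(\gamma\sqrt d)=\sqrt{5q}$. Comparing volumes gives the count.

Round each coordinate of $y$ at random to an adjacent multiple of $\gamma$, without bias. The result $z$ lies in $\mathcal G$ and has $\mathbb E\|z-y\|^2\le d\gamma^2/4$. Smoothness gives
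$$\mathbb EF(x+z)\le F(x+y)+Ld\gamma^2/8=F(x+y)+\zeta.\qquad∎$$

**Lemma 7.** Fix a deterministic chain ending at $x$, whose Move with batch $b_i$ has length at most $2^i\cdot2r$. Fix $z\in\mathcal G$. If every device follows this chain with independent samples, then
$$\mathbb E\Big|\frac1N\sum_nY_n(z)-\big(F(x+z)-F(x)\big)\Big|\le\frac\zeta4.$$

*Proof.* Let $e,\omega$ be the errors of device $n$ at $x$. A Move to $\tilde x=x+iz/J$ produces $\tilde m=\nabla_x\Phi(\tilde x,\tilde e)+\tilde\omega$. By (5) and Lemma 3,
$$\|\tilde m-\nabla_x\Phi(\tilde x,e)-\omega\|_{L^2}\le2KLr/\sqrt b.$$
Replacing every $\tilde m$ in (2) by $\nabla_x\Phi(\tilde x,e)+\omega$ therefore changes $Y_n(z)$ by at most $4KLr^2/\sqrt b=\zeta/16$ in $L^2$.

What remains is a Riemann sum for
$$\Phi(x+z,e)-\Phi(x,e)+\langle\omega,z\rangle,$$
with error at most $L\|z\|^2/(2J)\le\zeta/16$. Applying (6) at $x+z$ and at $x$, this expression equals $F_n(x+z)-F_n(x)+Z_n$ plus a remainder of size at most $L|e|^2$, where
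$$Z_n=\sum_{j\ge1}\langle\pi_j(x+z,0)-\pi_j(x,0),e^{(j)}\rangle+\langle\omega,z\rangle .$$
By Lemma 4, $\mathbb E[L|e|^2]\le a^2/L\le\zeta/16$.

The variable $Z_n$ is linear in $(e,\omega)$ with deterministic coefficients, so it has mean zero. By (5), $|Z_n|\le2r\mathcal E$. The $Z_n$ are independent across devices, and hence
$$\Big\|\frac1N\sum_nZ_n\Big\|_{L^2}\le\frac{2ra}{\sqrt N}\le\frac\zeta{16}.$$
Adding the four errors proves the lemma. ∎

**Lemma 8.** With probability at least $1-\epsilon^2/(2G^2)$, every estimate computed in the loop of Algorithm 2 satisfies
$$|\hat Y(z)-(F(x_t+z)-F(x_t))|\le\zeta.$$

*Proof.* The batch sizes are deterministic and the sampling distributions do not depend on the query point. We may therefore draw all samples in advance.

Fix $t$, and let $t_0\le t$ be the last time of an Init. Condition on all samples belonging to times before $t_0$. This fixes $x_{t_0}$. Call a chain for time $t$ *admissible* if it starts at $x_{t_0}$, its increments lie in $\gamma\mathbb Z^d$, and it obeys the length bounds of Lemma 7. The realized chain is admissible. By Lemma 6, there are at most $(2^H\sqrt{200q})^{d(H+1)}$ pairs consisting of an admissible chain and a point $z\in\mathcal G$.

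For each such pair, compute the $B$ network averages using the samples drawn in advance. These averages are independent. By Lemma 7 and Markov's inequality, each errs by more than $\zeta$ with probability at most $1/4$. By Hoeffding's inequality, their median does so with probability at most $e^{-B/8}$. A union bound over all pairs and all $t<P$ gives the claim, by the choice of $B$. ∎

*Proof of Theorem 2.* On the event of Lemma 8, every move decreases $F$ by at least $2\zeta$. There are at most $\Delta/(2\zeta)$ moves, so the loop ends through its stopping test at some point $x$. There $F(x+z)\ge F(x)-4\zeta$ for all $z\in\mathcal G$.

By Lemma 6, $F\ge F(x)-r\epsilon_0/2$ on the ball of radius $r=q\eta$ around $x$. This is the hypothesis of Lemma 5 with $T=q$, and the final call uses fresh samples. Outside the event of Lemma 8 we use $\|\nabla F\|\le G$. Thus
$$\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2/4+\epsilon^2/2\le\epsilon^2.$$

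For the cost, note that $P=O(\epsilon^{-2}/q)$, $LrP=O(1/\epsilon)$ and $B=O(d\log^2(1/\epsilon))$.

- By (7), the trackers cost $O(B\epsilon^{-3}/\min\{q,N\})$ calls per device.
- The estimates (2) cost $4KBP|\mathcal G|Jb=O(B(200q)^{d/2}q^2\epsilon^{-2})$ calls per device.
- Averaging takes $O(P(D+B|\mathcal G|))$ steps.
- The final call takes $O(\epsilon^{-2}+q/\epsilon+Dq)$ steps.

Since $q\le1/\epsilon$, the sum has the stated order. ∎

### A.4 Proof of Theorem 3

The notation in this subsection is local, and all implied constants are absolute. It suffices to treat $K=2$, since identity levels can be appended. Set
$$\begin{gathered}
\kappa=(100N\epsilon^{-3})^{1/(d-2)},\qquad\mu=12000\kappa^4\epsilon,\qquad\rho=16\kappa^2\mu,\\
M=\Big\lfloor\frac1{12\kappa\mu}\Big\rfloor,\qquad T_0=\lfloor\rho^{-2}\rfloor,\qquad p=\lceil2\ln(100N\epsilon^{-3})\rceil .
\end{gathered}$$
The hypothesis gives $1\le T\le100^{18}c_0(\kappa^6\epsilon)^{-3}$. For small $c_0$ we thus have $\rho\le1/22$. Since $MT_0$ has order $\kappa^{-17}\epsilon^{-3}$, we also have $T\le MT_0\le\epsilon^{-3}$.

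**Profiles.** Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a unit vector $\nu\in\mathbb R^{d-1}$ and $v\in\mathbb R^{d-1}$, write $r=\|v-\nu\|$ and define
$$\begin{aligned}
\Psi_{\rm nar}(v)&=r^2+\sigma(4\kappa r)\,(2\langle v-\nu,\nu\rangle+9),\\
\Psi_{\rm wide}(v)&=r^2+\sigma(r/2)\,(2\langle v-\nu,\nu\rangle+9),\\
\Psi_s&=\Psi_{\rm wide}+\sigma(s/\rho)(\Psi_{\rm nar}-\Psi_{\rm wide}).
\end{aligned}$$
The factor $2\langle v-\nu,\nu\rangle+9$ is positive for $r\le4$, and adding $r^2$ to it gives $\|v\|^2+8$. Consequently:

- **(P1)** $\Psi_{\rm nar}=\|v\|^2+8$ for $r\ge1/(2\kappa)$. This expression does not involve $\nu$.
- **(P2)** All profiles equal $r^2$ for $r\le1/(4\kappa)$ and equal $\|v\|^2+8$ for $r\ge4$. All are at least $r^2/2$ everywhere.
- **(P3)** For $r\le4$, we have $r^2\le\Psi_{\rm wide}\le\Psi_{\rm nar}$, $\Psi_{\rm wide}\le20r$ and $\|\nabla\Psi_{\rm wide}\|\ge r$.

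For the last inequality, differentiate along $v-\nu$. The derivative is $2r$ for $r\le2$, and at least $2r-2$ for $2\le r\le4$.

**The valley.** Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$. Take unit vectors $\nu_0,\dots,\nu_{M-1}$, and set
$$t_j=6\kappa j,\qquad z_0=0,\qquad z_{j+1}=z_j+5\kappa\nu_j,\qquad x_j^*=(t_j,z_j).$$
On stage $j$, meaning $t\in(t_j,t_{j+1}]$, use the profiles with $\nu=\nu_j$ and put
$$s=(t-t_j)-\frac{(t-t_j-4\kappa)_+^2}{4\kappa},\qquad w=y-z_j,\qquad v=w/s,$$
$$E=s^2\Psi_s(v),\qquad E^\circ=s^2\Psi_{\rm nar}(v).$$
For $t\le0$, let $E=E^\circ=\|y\|^2$. For $t>t_M$, let $E=E^\circ=\|y-z_M\|^2$.

Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,t_M]$ and to $0$ outside $[-1,t_M+1]$, with $\beta'=O(1)$. Put $A(t)=1+2\mu\int_{-\infty}^t\beta$, so that $1\le A\le3$. Define $\ell$ by $\ell(0)=0$, $\ell'=2\beta-1$ for $t\le0$, and $\ell'=1$ for $t\ge0$. With $\varphi=(1-E)_+^2$, set
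$$\tilde F=\mu\ell(t)-A(t)\varphi,\qquad F^*=\tilde F+\frac\mu{2000}\sqrt{1+\|y\|^2}.$$
Define $F^\circ$ like $F^*$, with $E^\circ$ in place of $E$. By (P2) and (P3), both versions of $\varphi$ satisfy
$$\varphi=(1-\|w-s\nu_j\|^2)_+^2\qquad\text{when }s\ge4\kappa.\tag{8}$$

**Lemma 9.** The gradients of $F^*$ and $F^\circ$ are bounded and Lipschitz, with constants $O(\kappa^4)$. Also $F^*(0)-\inf F^*\le4$. Furthermore, $F^*-F^\circ=\sum_{j<M}R_j$, where $R_j$ is supported within distance $11\rho$ of $x_j^*$ and satisfies $|R_j|=O(\kappa^4\rho^2)$ and $\|\nabla R_j\|=O(\kappa^4\rho)$.

*Proof.* On a stage, $E=\|w\|^2+8s^2+s^2\phi_s(w/s)$, where $\phi_s$ is bounded and vanishes for $\|v\|\ge5$. Each derivative of $\phi_s$ in $v$ costs a factor $O(\kappa)$, and each application of $s\partial_s$ costs $O(1)$. The last term of $E$ thus has gradient $O(\kappa s)$ and Hessian $O(\kappa^2)$ in $(s,w)$.

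Where $E<1$, (P2) gives $s,\|w\|=O(\kappa)$. Hence $\varphi$ has gradient $O(\kappa^2)$, with Lipschitz constant $O(\kappa^4)$ on each stage. As $t\downarrow t_j$, we have $E\to\|w\|^2$ and $\nabla E\to(0,2w)$. This matches (8) at the end of the preceding stage, where $s=5\kappa$ and $ds/dt=0$. So $\varphi$ is continuously differentiable across stages. The same argument applies to $E^\circ$.

The bound on the initial gap follows from $F^*(0)\le0$ and $F^*\ge-4$. Finally, $E\ne E^\circ$ requires $s\le2\rho$ and $\|w\|\le5s$. Integrating the Lipschitz bound from the boundary of the support gives the estimates for $R_j$. ∎

**Lemma 10.** If $\|y-z_M\|\ge1$ or $t\le t_M$, then $\|\nabla F^*(t,y)\|\ge\mu/6000$.

*Proof.* Let $\Gamma=2A(1-E)_+\le6$. We use two facts: $\varphi\ge1/4$ implies $\Gamma\ge1$, and $E\le1/8$ implies $\varphi\ge3/4$.

If $t>t_M$ and $\|y-z_M\|\ge1$, then $\partial_tF^*=\mu$.

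If $t\le0$, then $\partial_tF^*=\mu(2\beta(1-\varphi)-1)$. This is at most $-\mu/2$ when $\varphi\ge3/4$. Otherwise $\|y\|\ge0.36$. Both terms of $\nabla_yF^*$ point along $y$, and the second has norm at least $\mu/6000$.

On a stage it suffices to prove $\|\nabla\tilde F\|\ge\mu/1000$. Suppose this fails. We distinguish three cases.

*Case 1: $s\ge4\kappa$.* By (8), the derivative of $\tilde F$ along $(1,\frac{ds}{dt}\nu_j)$ is $\mu(1-2\varphi)$. Hence $\varphi\in[1/4,3/4]$ and $\|\nabla_y\tilde F\|=2\Gamma\sqrt E\ge0.7$, a contradiction.

*Case 2: $s<4\kappa$ and $r\ge4$.* Here $\partial_t\tilde F=\mu(1-2\varphi)+16\Gamma s$ and $\nabla_y\tilde F=2\Gamma w$. The first identity forces $\varphi\ge1/4$. The second then gives $3s\le\|w\|\le\mu/2000$. It follows that $\varphi\ge3/4$ and $\partial_t\tilde F\le-\mu/2+96s<-\mu/4$, a contradiction.

*Case 3: $s<4\kappa$ and $r<4$.* The vector $(1,v)$ has norm at most $6$. Differentiating along it gives
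$$|\mu(1-2\varphi)+\Gamma\Theta|\le0.006\mu,\qquad\Theta:=2s\Psi_s+\frac{s^2}\rho\sigma'(s/\rho)(\Psi_{\rm nar}-\Psi_{\rm wide})\ge2s\Psi_s .$$
Since $\Theta\ge0$, we get $\varphi\ge1/4$, and then $s\Psi_s\le\mu$. Thus $E\le4\kappa\mu\le1/8$, so $\varphi\ge3/4$ and $\Theta\ge\mu/24$.

If $s\ge\rho$, then $r^2\le\Psi_s\le\mu/\rho$, which means $r\le1/(4\kappa)$. If $s<\rho$, then $\sigma(s/\rho)=\sigma'(s/\rho)=0$. In both situations $\Psi_s$ and $\Psi_{\rm wide}$ have the same value and gradient at $v$, and $\Theta=2s\Psi_{\rm wide}$. By (P3),
$$\|\nabla_y\tilde F\|=\Gamma s\|\nabla\Psi_{\rm wide}\|\ge sr\ge\Theta/40\ge\mu/960,$$
again a contradiction. ∎

**The level functions.** Draw the $\nu_j$ uniformly from the unit sphere. Draw keys $\theta_{n,j}\sim\mathcal N(0,\rho^2I_p/p)$. A sample is $\xi=(\xi_j)_{j<M}$ with $\xi_j\sim\mathcal N(0,I_p/p)$. All these variables are independent. With $\chi(x)=1-\sigma(2\|x\|)$ and $\psi(h)=1-\sigma(8\|h\|)$, define
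$$\begin{aligned}
f_n^{(1)}(x;\xi)&=\Big(x,\ \sum_{j<M}\chi(x-x_j^*)(\theta_{n,j}+\xi_j)\Big),\\
f_n^{(2)}(x,h)&=\kappa^{-4}\Big[F^\circ(x)+\sum_{j<M}R_j(x)\,\psi\big((h-\theta_{n,j})/\rho\big)\Big].
\end{aligned}$$
The functions $\chi(\cdot-x_j^*)$ have disjoint supports, and the $j$-th equals one on the support of $R_j$. Therefore $F_n=\kappa^{-4}F^*$ for every $n$.

If all keys have norm at most one, Lemma 9 gives Assumptions 2–4 with absolute constants, and $\Delta\le4$. A $\chi^2$ tail bound shows that this condition fails with probability at most $NMe^{-p}\le0.01$. By Lemma 10, $\|\nabla F(t,y)\|\ge2\epsilon$ unless $\|y-z_M\|<1$.

**Lemma 11.**

1. A fixed ball of radius $\varrho<1$ contains $\nu_j$ with probability at most $\frac12\varrho^{d-2}$.
2. A Gaussian vector in $\mathbb R^p$ with covariance $\varsigma^2I$, where $\varsigma^2\ge\rho^2/(2p)$, lies in a fixed ball of radius $\rho/4$ with probability at most $e^{-p/2}$.

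*Proof.* The first ball meets the sphere inside a cap of angle $\arcsin\varrho$. The cap has measure $\int_0^{\arcsin\varrho}\sin^{d-3}\alpha\,d\alpha\big/\int_0^\pi\sin^{d-3}\alpha\,d\alpha$. The substitution $\sin\alpha=\varrho\sin\alpha'$ bounds this by $\frac12\varrho^{d-2}$.

For the second claim, a Gaussian vector $Z$ with identity covariance and any mean satisfies $\mathbb Ee^{-3.5\|Z\|^2}\le8^{-p/2}$. Hence $\Pr(\|Z\|^2\le p/8)\le e^{3.5p/8}8^{-p/2}\le e^{-p/2}$. ∎

*Proof of Theorem 3.* Divide the steps into phases $j=0,\dots,M-1$ of length $T_0$. Consider a simulated run in which the queries of phase $j$ are answered by a truncated instance:

- In $F^\circ$, replace $E^\circ$ for $t>t_j$ by $\|y-z_j\|^2+8(t-t_j)^2$.
- In $f_n^{(1)}$, keep only the summands with index at most $j$.
- In $f_n^{(2)}$, keep only the summands with index less than $j$.

In this run, everything up to the end of phase $j$ is independent of $\nu_j,\nu_{j+1},\dots$ and of the keys with index greater than $j$.

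The key $\theta_{n,j}$ enters only through vectors $\theta_{n,j}+\xi_j$ seen by device $n$. The components $\xi_j$ are unused before phase $j$, and the device touches at most $T_0$ samples during that phase. We may assign these components from an independent list in order of first use, and reveal all $T_0$ sums at the start of the phase. Given this information, $\theta_{n,j}$ is Gaussian with covariance $(p/\rho^2+pT_0)^{-1}I\succeq\frac{\rho^2}{2p}I$.

By (P1) and (P2), a query of device $n$ in phase $j$ can receive different answers from the true and truncated instances only in the following cases.

1. The query lies on stage $j$ and $\|w/s-\nu_j\|\le1/(2\kappa)$.
2. It has $t>t_{j+1}$, and $y$ is within $\sqrt2$ of the center of the valley at $t$. This center is $z_i+s\nu_i$ on stage $i$, and $z_M$ beyond the last stage.
3. It has $\|y-z_i\|\le1$ for the index $i>j$ with $|t-t_i|\le1$, if there is one.
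4. It is a second-level query with $\|h-\theta_{n,i}\|\le\rho/4$ for the index $i\ge j$ with $|t-t_i|\le1$, if there is one.

The centers in cases 2 and 3 equal $5\kappa\nu_j$ plus a function of $t$ and the other directions. Condition on the query and on those directions. Each of cases 1–3 then requires $\nu_j$ to lie in a fixed ball of radius at most $1/(2\kappa)$, and cases 1 and 2 exclude each other. By Lemma 11, the query receives different answers with probability at most
$$(2\kappa)^{-(d-2)}+e^{-p/2}\le\frac{2}{100N\epsilon^{-3}}.$$
The simulated output is independent of $\nu_{M-1}$. The same bound therefore holds for the event that it satisfies $\|y-z_M\|<1$.

There are at most $N\epsilon^{-3}$ queries, so with probability at least $0.96$ none of these events occurs. In that case the true and simulated runs coincide, and the output has $\|\nabla F(\hat x)\|\ge2\epsilon$. Including the condition on the keys, with probability at least $0.95$ the random instance satisfies the assumptions and the algorithm fails. Hence some fixed instance satisfying the assumptions makes it fail with probability at least $0.95$. ∎
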